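\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{{\bf E}}
\newcommand{\bD}{{\bf D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reach}[1]{\langle A\,|\,#1\rangle}
\def\ok{\hfill$\blacksquare$}

\begin{document}
\title{The delay margin of a multi-delay stochastic system with multiplicative control-dependent noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much known input delay a discrete-time linear system can tolerate when it has several inputs, several delays and independent multiplicative control-dependent noises of intensity $\sigma$. The noise-free system is assumed stabilizable, and both state and input are required to tend to zero.
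We show that a subspace recursion decides whether the mean-square delay margin is finite. A finite margin equals $[\ln(1/\sigma)-\alpha\ln\ln(1/\sigma)]/\ln\rho_*+O(1)$ as $\sigma\to0$. Here $\rho_*$ is a min-max cycle mean of the unstable poles, computable by linear algebra, and $\alpha$ is a rational number that vanishes when these poles are semisimple.
We also prove a strong converse over all causal controllers. For noises with finite fourth moments and bounded densities, the margin for almost sure stabilization exceeds the mean-square margin by a number of steps that is bounded uniformly in $\sigma$. The $p$th-moment margin likewise lies within a bounded distance of the mean-square margin for each $p>0$, if the noises have moments of order $\max\{p,4\}$. Thus one formula gives all these margins.
\end{abstract}

\section{Introduction}

Multiplicative noise in the control models fading links, packet loss and inaccurate actuators. In the delay-free case, mean-square stabilizability is characterized by Riccati equations and linear matrix inequalities (LMIs) \cite{ww76,rami}. Such criteria were extended to one input delay in \cite{zlxf} and to multiple delays in \cite{li16}. Tan, Zhang, Sui and Wong \cite{source} reduced the multi-delay criterion for control-dependent noises to one Riccati equation, or one LMI, for a delay-free system of the same order.

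These criteria test one delay at a time. The question raised in \cite{source} is how large the delay may become, and how this delay margin can be calculated. It is answered there for uncoupled single-delay systems, which split into scalar ones; see also \cite{tan15} for packet loss and \cite{bmf} for single-input systems with a signal-to-noise constraint. For several inputs with diagonal noise, \cite{qi,lls} give generalized eigenvalue problems, and \cite{lls} observes that stabilization becomes exponentially harder with the delays. To our knowledge, the exponent, and hence the size of the margin, has not been found for general coupled systems.

A second question is whether the mean-square margin describes the trajectories at all. Second moments can be dominated by rare events. For scalar delay-free systems, the control capacity of Ranade and Sahai \cite{rs} shows that different moments have different stabilization thresholds. A nonlinear controller might therefore keep almost every trajectory stable at delays far beyond those allowed by the Riccati equation.

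We answer both questions for systems with independent control-dependent noises and a stabilizable noise-free part. The contributions are as follows.
\begin{itemize}
\item Suppose the noises have finite fourth moments and bounded densities, and all delays are at least $d$. If mean-square stabilization is impossible, then from generic initial conditions no causal controller has an almost sure decay exponent better than $\kappa/(d+1)$. The constant $\kappa$ depends neither on the plant nor on its dimension, and the order $1/d$ is optimal (Theorem \ref{thm:converse}, Example \ref{ex:sharp}).
\item Under Assumption 2 below, the almost sure and $p$th-moment margins differ from the mean-square margin by a bounded number of steps, at every noise intensity (Theorem \ref{thm:equal}).
\item For an arbitrary vector of link delays, the critical noise intensity is given by a min-max over cycles of a graph. The error is a bounded factor for semisimple unstable poles and a polynomial factor otherwise (Theorem \ref{thm:cycle}).
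\item We characterize when the margin is finite, and determine it up to an additive constant as the noise intensity tends to zero (Theorem \ref{thm:margin}).
\end{itemize}

Our method starts, like \cite{source}, from Artstein's reduction \cite{art}. The converse then uses the fact that the inputs acting during the next $d+1$ steps have already been chosen. We show that a controller can gain only a bounded amount, in expected logarithm, over such a window, however long it is. The cycle formula comes from ordering the inputs by their asymptotic cost. It is related in spirit to the link between mean payoff games and nonarchimedean semidefinite programs \cite{agks}, but requires no genericity.

Notation: $X'$ and $X^*$ are the transpose and conjugate transpose, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced norm. For $P\ge0$, $|x|_P^2=x^*Px$ for a column and $|y|_P^2=yPy^*$ for a row. $\reach{\mathcal V}$ is the smallest complex $A$-invariant subspace containing $\mathcal V$. We write $f\asymp g$ if $c^{-1}g\le f\le cg$ for a constant $c$. The value of $c$ may change between lines.

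\section{Problem formulation}

Consider the system
\begin{equation}
x_{t+1}=Ax_t+\sum_{i=1}^q\left(B_i+\sigma\omega_t^iC_i\right)u_{t-d_i},\label{sys}
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\sigma>0$. The noises $\omega^i_t$ are mutually independent, with mean zero and variance one. The delays $d_i\ge0$ need not be distinct. Put $d=\min_id_i$, $\bar d=\max_id_i$ and $\xi_t=(x_t,u_{t-1},\dots,u_{t-\bar d})$. The initial condition $\xi_0$ is deterministic.

Let $\mathcal F_t$ be generated by the noises up to time $t$ and by any independent randomization. An input is admissible if each $u_t$ is $\mathcal F_{t-1}$-measurable. This includes all causal nonlinear and time-varying controllers.

The input coordinates are divided among $N\ge1$ links, so that $\mathbb R^m=\mathcal U_1\oplus\dots\oplus\mathcal U_N$ with coordinate projections $\Pi_\ell$. Term $i$ belongs to a link $\ell(i)$, which means that
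\[
B_i=B_i\Pi_{\ell(i)},\qquad C_i=C_i\Pi_{\ell(i)},\qquad d_i=D_{\ell(i)}+\tau_i .
\]
The integer offsets $\tau_i\ge0$ are fixed, and $\bD=(D_1,\dots,D_N)$ is the vector of nonnegative integer transport delays. With $N=1$ there is no restriction on the matrices, and \eqref{sys} is the multi-delay system of \cite{source} with a common delay added to all paths.

\begin{definition}
For $p>0$, system \eqref{sys} is $p$-stabilizable if for every $\xi_0$ some admissible input gives $\E|\xi_t|^p\to0$. It is $0$-stabilizable if for every $\xi_0$ some admissible input gives $\xi_t\to0$ in probability.
Fix a vector $\theta$ of $N$ positive integers. The delay margin $D_p^*$ is the least integer $D\ge0$ such that \eqref{sys} with $\bD=D\theta$ is not $p$-stabilizable, and $D_p^*=\infty$ if there is none.
\end{definition}

A controller can lengthen the delay of a link by buffering. Hence the system with $\bD=D\theta$ is $p$-stabilizable if and only if $D<D_p^*$. We use the following assumptions.

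\noindent{\bf Assumption 1} $\operatorname{rank}\,[\lambda I-A,\ \sum_i\lambda^{-\tau_i}B_i]=n$ for all $|\lambda|\ge1$.

\noindent{\bf Assumption 2} If $p>2$, then $\E|\omega_t^i|^p\le\beta$. If $0\le p<2$, then $\E|\omega_t^i|^4\le\beta$. If $p=0$, each $\omega_t^i$ also has a density bounded by $b$.

Replacing $\tau_i$ by $d_i$ in Assumption 1 only rescales columns, so it says that the noise-free system is stabilizable. Assumption 2 is void for $p=2$. We address two problems.
\begin{itemize}
\item Compare the margins $D^*_p$ for different $p$.
\item Decide when they are finite, and express them through the system matrices and $\sigma$.
\end{itemize}

\begin{remark}
Packet loss is covered for all $p>0$. The density condition for $p=0$ cannot simply be dropped. A scalar plant behind an erasure link is stabilized almost surely, at any delay, by sending deadbeat inputs one at a time until one arrives.
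\end{remark}

\section{Main results}

\subsection{Loop-gain Stabilization Criterion}

Choose coordinates in which $A$ is block diagonal, with blocks for the eigenvalues outside, on and inside the unit circle. \emph{From now on $A$, $B_i$, $C_i$ and $x_t$ denote the first block and its block rows}, while $\xi_t$ remains the full vector. Let $n_u$ be the size of this block. Let $\pi_\lambda$ be the spectral projections of $A$, and $\nu$ the size of its largest Jordan block. Define
\[
L=\sum_iA^{-\tau_i}B_i,\qquad H=\sum_iA^{-d_i}B_i=\sum_\ell A^{-D_\ell}L\Pi_\ell .
\]
By Assumption 1 and the Hautus test, $(A,L)$ and $(A,H)$ are controllable. The auxiliary state $z_t=x_t+\sum_i\sum_{s=1}^{d_i}A^{s-d_i-1}B_iu_{t-s}$ satisfies
\begin{equation}
z_{t+1}=Az_t+Hu_t+\sigma\sum_i\omega_t^iC_iu_{t-d_i}.\label{aux}
\end{equation}
For $S\ge0$ and $V,W>0$ put
\[
\mathcal G(S)=\sum_{k\ge1}A^{-k}S(A')^{-k},\qquad G(V)=\mathcal G(HVH'),\qquad T(W)=\sum_iC_i'G(W^{-1})^{-1}C_i .
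\]
The map $T$ is monotone and homogeneous of degree one. We call
\begin{equation}
\mu=\inf\{\gamma>0:\ T(W)\le\gamma^2W\text{ for some }W>0\}\label{mu}
\end{equation}
the loop gain, and write $\mu(\bD)$ or $\mu[H]$ to show its dependence on the data. If $n_u=0$, we set $T=0$ and $\mu=0$. Part a) of the next lemma is a homogeneous form of the known Riccati criterion \cite{li16,source}.

\begin{lemma}\label{lem:gain}
Let Assumption 1 hold.\\
a) System \eqref{sys} is $2$-stabilizable if and only if $\sigma\mu<1$. In that case a time-invariant linear feedback of $\xi_t$ gives $\sum_t\E|\xi_t|^2<\infty$.\\
b) If $p>2$, Assumption 2 holds and $(p-1)\beta^{1/p}\sqrt m\,\sigma\mu<1$, then a feedback of this kind gives $\E|\xi_t|^p\to0$.\\
c) If $\sigma\mu\ge1$, there is a nonzero $P\ge0$ such that
\begin{equation}
|Az+Hu|_P^2+\sigma^2\sum_i|C_iu|_P^2\ge|z|_P^2\quad\text{for all }z,u.\label{sub}
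\end{equation}
\end{lemma}

\textbf{Proof.} See Appendix \ref{app:gain}. \ok

All margins are therefore infinite when $n_u=0$, and we assume $n_u\ge1$ in the sequel.

\begin{lemma}\label{lem:compare}
There is a constant $c_A$, depending only on $A$, with the following properties.\\
a) $F\mathcal G(S)F^*\le c_A^2\|F\|^2\mathcal G(S)$ for every $S\ge0$ and every complex polynomial $F$ in $A$.\\
b) In \eqref{mu}, $W$ may be taken block diagonal with respect to the links.\\
c) If $F_1,\dots,F_N$ are invertible real polynomials in $A$, then
$\mu[H]\le c_A\max_\ell\|F_\ell\|\,\mu\big[\sum_\ell F_\ell H\Pi_\ell\big]$.
\end{lemma}

\textbf{Proof.}
a) The powers of $A^{-1}$ span the finite-dimensional algebra of polynomials in $A$. Hence $F=\sum_{j<n_u}a_jA^{-j}$ with $\sum|a_j|\le c_A\|F\|$. Since $|yA^{-1}|_{\mathcal G(S)}\le|y|_{\mathcal G(S)}$, the triangle inequality gives the claim.

b) Let $T(W)\le\gamma^2W$. The matrix $W_1=\gamma^{-2}T(W)+\varepsilon\lambda_{\min}(W)I$ is block diagonal, and $W_1\le(1+\varepsilon)W$. Thus $T(W_1)\le(1+\varepsilon)T(W)\le(1+\varepsilon)\gamma^2W_1$.

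c) For block diagonal $V$ we have $G(V)=\sum_\ell\mathcal G(H\Pi_\ell V\Pi_\ell H')$. By a), the new Gramian is at most $c_A^2\max_\ell\|F_\ell\|^2G(V)$. Now apply b). \ok

In particular, for integers $D,j\ge0$,
\begin{equation}
\mu(D\theta)\le c_A\sup_{k\ge j}\|A^{-k}\|\;\mu((D+j)\theta),\qquad \mu((D+1)\theta)\asymp\mu(D\theta).\label{growth}
\end{equation}

\subsection{Strong Converse}

The next theorem bounds what can be gained by giving up the second moment.

\begin{theorem}\label{thm:converse}
Let $0\le p<2$ and let Assumptions 1--2 hold. Let $r\ge1$, and suppose that from some initial condition no admissible input achieves $r^{-2t}\E|\xi_t|^2\to0$. Then, for every $\xi_0$ outside a proper subspace and every admissible input,
\begin{align*}
\liminf_{t\to\infty}\frac1t\ln|\xi_t|&\ge\ln r-\frac{\kappa}{d+1}\quad\text{almost surely}&&(p=0),\\
\limsup_{t\to\infty}\frac1{pt}\ln\E|\xi_t|^p&\ge\ln r-\frac{\kappa}{d+1}&&(0<p<2).
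\end{align*}
The constant $\kappa>0$ depends only on $\beta$ and $b$ if $p=0$, and $\kappa=\ln(\beta+5)/p$ otherwise.
\end{theorem}

\textbf{Proof.} See Appendix \ref{app:converse}. \ok

\begin{theorem}\label{thm:equal}
Under Assumptions 1--2 there is an integer $j_0$ such that, for all $\sigma>0$,
\[
D_2^*\le D_p^*\le D_2^*+j_0\quad(0\le p<2),\qquad D_2^*-j_0\le D_p^*\le D_2^*\quad(p>2).
\]
It depends only on $A$, $m$, $\theta$, $\max_i\tau_i$, $p$, $\beta$ and $b$. If $p=0$ and $D\ge D_2^*+j_0$, then $|\xi_t|$ grows exponentially almost surely, for every admissible input and every $\xi_0$ outside a proper subspace.
\end{theorem}

\textbf{Proof.}
Clearly $D_p^*$ is nonincreasing in $p$. Let $p>2$ and $D+j_0<D_2^*$. Then $\sigma\mu((D+j_0)\theta)<1$. For large $j_0$, \eqref{growth} shows that Lemma \ref{lem:gain}b) applies at delay $D$.

Let $p<2$ and $D\ge D_2^*+j_0$. The variables $r^{-t}x_t$ and $r^{-t}u_t$ obey \eqref{sys} with matrices
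\begin{equation}
A/r,\qquad r^{-d_i-1}B_i,\qquad r^{-d_i-1}C_i,\label{scaled}
\end{equation}
and likewise for the other blocks. For $r\ge1$ this scaled system satisfies Assumption 1. Fix $r_0>1$ below the moduli of all eigenvalues of $A$. For $1\le r\le r_0$ the unstable subspace is unchanged and $H$ becomes $H/r$. The Gramian becomes
\[
\sum_{k\ge1}r^{2k-2}A^{-k}HVH'(A')^{-k}\le\sum_{k\ge0}r_0^{2k}A^{-k}G(V)(A')^{-k}\le c_1^2G(V),
\]
where $c_1^2=c_A^2\sum_{k\ge0}r_0^{2k}\|A^{-k}\|^2$ by Lemma \ref{lem:compare}a). So the scaled loop gain is at least $\mu/(c_1r^{\bar d+1})$.

Take $r=\exp(2\kappa/(d+1))$. As $d\ge j_0$, we have $r\le r_0$ for large $j_0$. Also
\[
r^{\bar d+1}\le c_2:=\exp\big(2\kappa(\max_\ell\theta_\ell+\max_i\tau_i)\big).
\]
Since $\sigma\mu(D_2^*\theta)\ge1$, \eqref{growth} gives $\sigma\mu(D\theta)\ge c_1c_2$ for large $j_0$. By Lemma \ref{lem:gain}a) the scaled system is not $2$-stabilizable. Theorem \ref{thm:converse} now yields a growth exponent of at least $\kappa/(d+1)$. \ok

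\begin{remark}
The feedback of Lemma \ref{lem:gain}a) gives $\xi_t\to0$ almost surely. Hence the margin for almost sure stabilization lies between $D_2^*$ and $D_0^*$.
\end{remark}

\subsection{Cycle-type Stabilization Criterion}

An input produces noise, other inputs must cancel that noise, and these produce noise in turn. The following definition records who cancels what.

\begin{definition}
A \emph{scheme} consists of a basis $e_1,\dots,e_m$ of $\mathbb R^m$, with each $e_j$ in one link $\mathcal U_{\ell_j}$, and sets $S(j,\lambda)\subset\{1,\dots,m\}$ such that
\begin{equation}
\pi_\lambda C_ie_j\in\sum_{k\in S(j,\lambda)}\reach{Le_k}\label{scheme}
\end{equation}
for all $i,j$ and all eigenvalues $\lambda$ of $A$. Its graph has an arc $j\to k$ of weight $|\lambda|^{D_{\ell_k}}$ whenever $k\in S(j,\lambda)$. Loops and parallel arcs are allowed. Put
\begin{equation}
\Gamma(\bD)=\min_{\text{schemes}}\ \max_{\text{cycles}}\ (\text{geometric mean of the weights on the cycle}),\label{Gamma}
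\end{equation}
where the maximum is $0$ for an acyclic graph.
\end{definition}

Schemes exist by controllability. Only finitely many graphs with labels $\ell_j$ and $\lambda$ occur, so the minimum is attained. It suffices to consider simple cycles.

\begin{theorem}\label{thm:cycle}
Under Assumption 1 there is a constant $c$ such that, for all $\bD$,
\[
c^{-1}(1+|\bD|)^{1-\nu}\,\Gamma(\bD)\le\mu(\bD)\le c\,(1+|\bD|)^{\nu-1}\,\Gamma(\bD).
\]
\end{theorem}

\textbf{Proof.} See Appendix \ref{app:cycle}. \ok

\begin{remark}
Suppose $\nu=1$ and $\Gamma\ne0$. The set of mean-square stabilizable delay vectors then lies between the two sets $\{\ln\Gamma(\bD)<\ln(1/\sigma)\pm\ln c\}$, where $\ln\Gamma$ is piecewise linear and $c$ does not depend on $\sigma$. Our proof of the lower bound uses compactness and does not give the value of $c$.
\end{remark}

\section{Application}

We now determine the delay margin. Put $\rho_*=\Gamma(\theta)$, and define increasing sequences of subspaces by
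\begin{equation}
\mathcal S_0=\{0\},\qquad\mathcal V_k=\{u\in\mathbb R^m:\ C_iu\in\mathcal S_k\text{ for all }i\},\qquad\mathcal S_{k+1}=\reach{L\mathcal V_k}.\label{rec}
\end{equation}
This recursion is in the spirit of the conditions of Willems and Willems \cite{ww76,ww83} for delay-free stabilizability at arbitrary noise intensities.

\begin{theorem}\label{thm:margin}
Let $p\ge0$ and let Assumptions 1--2 hold.\\
a) If $\mathcal S_{n_u}=\mathbb C^{n_u}$, then $D_p^*=\infty$ for every $\sigma>0$.\\
b) Otherwise $D_p^*<\infty$ for every $\sigma>0$, and $\rho_*>1$ is a geometric mean of at most $m$ numbers of the form $|\lambda|^{\theta_\ell}$. There is a rational number $\alpha$, independent of $p$ and satisfying $|\alpha|\le\nu-1$, such that $\mu(D\theta)\asymp D^\alpha\rho_*^D$ for $D\ge1$ and
\begin{equation}
D_p^*=\frac{\ln(1/\sigma)-\alpha\ln\ln(1/\sigma)}{\ln\rho_*}+O(1)\qquad(\sigma\to0).\label{law}
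\end{equation}
\end{theorem}

\textbf{Proof.}
Step 1: We show that $\mathcal S_{n_u}=\mathbb C^{n_u}$ if and only if some scheme is acyclic.
Suppose $\mathcal S_{n_u}=\mathbb C^{n_u}$, so that $\mathcal V_{n_u}=\mathbb R^m$. Each $\mathcal V_k$ is the sum of its intersections with the links. Choose a basis adapted to the links and to the chain $\{0\}=\mathcal V_{-1}\subset\mathcal V_0\subset\dots\subset\mathcal V_{n_u}$. For $e_j\in\mathcal V_k\setminus\mathcal V_{k-1}$, let $S(j,\lambda)$ index the basis vectors in $\mathcal V_{k-1}$. This scheme is acyclic.

Conversely, take an acyclic scheme. By induction, $e_j\in\mathcal V_k$ if the longest path from $j$ has $k$ arcs. Hence $\mathcal S_m=\mathbb C^{n_u}$, and the sequence $\mathcal S_k$ is constant from $k=n_u$ on.

In case a) we thus have $\mu=0$ by Theorem \ref{thm:cycle}, and Lemma \ref{lem:gain} applies. In case b) every scheme has a cycle. Then $\rho_*$ has the stated form and $\Gamma(D\theta)=\rho_*^D$. By Theorem \ref{thm:cycle}, $\mu(D\theta)$ is positive and tends to infinity. So $D_2^*$ is finite, and so is $D_p^*$ by Theorem \ref{thm:equal}.

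Step 2: We find the order of $\mu(D\theta)$ in case b). The real matrix $U=\sum_\lambda(\lambda/|\lambda|)\pi_\lambda$ is a polynomial in $A$, and its positive and negative powers are bounded. Lemma \ref{lem:compare}c) gives
\[
\mu(D\theta)\asymp\mu[H_D],\qquad H_D=\sum_\ell(UA^{-1})^{D\theta_\ell}L\Pi_\ell .
\]
Now $(UA^{-1})^k=\sum_\lambda|\lambda|^{-k}(A/\lambda)^{-k}\pi_\lambda$, and $(A/\lambda)^{-k}\pi_\lambda$ is a polynomial in $k$ of degree less than $\nu$. So the entries of $H_D$ lie in the ring $\mathcal R$ of real linear combinations of functions $D^a\varrho^D$, with $\varrho>0$ and integers $a\ge0$. For large $D$, each nonzero element of $\mathcal R$ has modulus comparable to one such function.

For fixed $A$ and $C_i$, the function $\mu[H]$ is defined by a first-order formula over the reals, because $G(V)$ solves a Lyapunov equation. By the Tarski--Seidenberg theorem \cite{bcr}, its graph is described by the signs of finitely many polynomials $Q(H,\gamma)$. For each $H$, the number $\mu[H]$ is a root of one of those $Q(H,\cdot)$ that do not vanish identically. Otherwise all signs would be constant for $\gamma$ near $\mu[H]$, and the graph would contain a vertical interval.

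Thus $\gamma=\mu[H_D]>0$ solves a nontrivial equation $\sum_jQ_j(D)\gamma^j=0$ from a finite list, with $Q_j\in\mathcal R$. The two largest terms of this sum have comparable moduli. It follows that, for each large $D$, $\mu(D\theta)$ is within a fixed factor of $D^\alpha\varrho^D$ for some pair $(\alpha,\varrho)$ in a finite subset of $\mathbb Q\times(0,\infty)$. The ratio of two distinct such functions tends to $0$ or $\infty$. By the second part of \eqref{growth}, the same pair therefore serves for all large $D$. Theorem \ref{thm:cycle} forces $\varrho=\rho_*$ and $|\alpha|\le\nu-1$.

Step 3: As $\sigma\to0$ we have $D_2^*\to\infty$ and $\mu((D_2^*-1)\theta)<1/\sigma\le\mu(D_2^*\theta)$. Hence
\[
D_2^*\ln\rho_*+\alpha\ln D_2^*=\ln(1/\sigma)+O(1),
\]
which gives \eqref{law} for $p=2$. Theorem \ref{thm:equal} extends it to every $p$. \ok

Although \eqref{Gamma} ranges over all bases, $\rho_*$ can be found by finitely many subspace operations. It has finitely many possible values, so it suffices to decide whether $\rho_*\le\rho$ for a given $\rho>0$. Let $\mathcal W$ be the set of products of at most $m-1$ numbers of the form $|\lambda|^{\theta_\ell}/\rho$, including the empty product. Start from $\mathcal U_\ell(w)=\mathcal U_\ell$ for $w\in\mathcal W$, and repeat the simultaneous update
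\begin{equation}
\mathcal U_\ell(w)\leftarrow\Big\{u\in\mathcal U_\ell:\ \pi_\lambda C_iu\in\sum_{(\tilde\ell,\tilde w):\ |\lambda|^{\theta_{\tilde\ell}}\tilde w\le\rho w}\reach{L\,\mathcal U_{\tilde\ell}(\tilde w)}\ \text{ for all }i,\lambda\Big\}.\label{alg}
\end{equation}

\begin{corollary}
Under Assumption 1, iteration \eqref{alg} becomes stationary within $m|\mathcal W|$ rounds. Moreover, $\rho_*\le\rho$ if and only if the limit satisfies $\mathcal U_\ell(\max\mathcal W)=\mathcal U_\ell$ for every $\ell$.
\end{corollary}

\textbf{Proof.}
The update is monotone, so the subspaces decrease from round to round. Their total dimension starts at $m|\mathcal W|$. In each round they are nondecreasing in $w$.

Suppose a scheme has all cycle means at most $\rho$ for $\bD=\theta$. Divide its weights by $\rho$, and let $w_j$ be the largest product along a path from $j$, the empty path included. This maximum is attained on a simple path, so $w_j\in\mathcal W$. Also $|\lambda|^{\theta_{\ell_k}}w_k\le\rho w_j$ for $k\in S(j,\lambda)$. By induction $e_j\in\mathcal U_{\ell_j}(w_j)$ in every round, which proves necessity.

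Conversely, choose a basis adapted to the limiting chains, and let $w_j$ be the least $w$ with $e_j\in\mathcal U_{\ell_j}(w)$. Then $S(j,\lambda)=\{k:|\lambda|^{\theta_{\ell_k}}w_k\le\rho w_j\}$ defines a scheme with all cycle means at most $\rho$. \ok

For fading links the noise enters in the same direction as the control, and $\rho_*$ has a closed form.

\begin{corollary}
Let Assumption 1 hold and let each $B_i$ be a scalar multiple of $C_i$. Let $\vartheta(\lambda)$ be the least $s$ such that $\sum_{\theta_\ell\le s}\reach{L\,\mathcal U_\ell}$ contains the range of $\pi_\lambda$. Then $\rho_*=\max_\lambda|\lambda|^{\vartheta(\lambda)}$.
\end{corollary}

\textbf{Proof.}
The sets $S(j,\lambda)=\{k:\theta_{\ell_k}\le\vartheta(\lambda)\}$ give the upper bound. For the lower bound, fix $\lambda$ and any scheme. Put $\mathcal N=\sum_{\theta_\ell<\vartheta(\lambda)}\reach{L\,\mathcal U_\ell}$ and $\mathcal J=\{j:\pi_\lambda Le_j\notin\mathcal N\}$. The set $\mathcal J$ is nonempty, and its members satisfy $\theta_{\ell_j}\ge\vartheta(\lambda)$. For $j\in\mathcal J$, some $\pi_\lambda C_ie_j$ lies outside $\mathcal N$, so $S(j,\lambda)$ meets $\mathcal J$. Hence $\mathcal J$ carries a cycle with all weights at least $|\lambda|^{\vartheta(\lambda)}$. \ok

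\begin{remark}
The loop gain depends on the delays only through $H$. For $p=2$, terms with $B_i=0$ may therefore be given any delays. In particular, Theorem \ref{thm:margin} with $p=2$ covers the model of \cite[Sec.~IV]{source}, which has an undelayed noise term, without assuming that it is uncoupled.
\end{remark}

\section{Examples}

In this section all delays equal $D$.

\begin{example}
Let $A=\operatorname{diag}(a_1,a_2)$ with $a_1>a_2>1$, and $\sum_iB_i=I$. First let each input disturb the other mode:
\[
C_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
Taking $W$ diagonal in \eqref{mu} gives $\mu^4=(a_1a_2)^{2D}(a_1^2-1)(a_2^2-1)$. Thus $\rho_*=\sqrt{a_1a_2}$, which is not a pole.

If $C_2$ is removed, \eqref{rec} gives $\mathcal S_2=\mathbb C^2$. The margin is then infinite, although the noise drives an unstable mode. So Assumptions 1--2 of \cite{source} do not by themselves make the margin finite.

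Finally take the single noise matrix $C_1=\left[\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right]$. It is invertible, so case b) holds and $\rho_*\ge a_2$. The input $e_1=(1,1)'$ controls both modes, and its noise enters only the second. Cancelling all noise with $e_1$ shows that $\rho_*=a_2$. The margin is governed by the slower pole. \ok
\end{example}

\begin{example}
Let $A=a\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ with $a>1$, let $q=1$, and put $G_0=\mathcal G(\operatorname{diag}(0,1))>0$. If $B_1=C_1=(0,1)'$, then $\mu=|A^DC_1|_{G_0^{-1}}\asymp Da^D$, so $\alpha=1$.

If $B_1=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ and $C_1=I$, the inequality in \eqref{mu} reads $V\le\gamma^2V_{11}A^{-D}G_0(A')^{-D}$ with $V=W^{-1}$. Hence $\mu=a^D/|(1,-D)|_{G_0}$ and $\alpha=-1$. Both ends of the range $|\alpha|\le\nu-1$ are attained here. \ok
\end{example}

\begin{example}\label{ex:sharp}
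Consider $x_{t+1}=ax_t+(1+\sigma\omega_t)u_{t-D}$ with standard Gaussian noise. Fix $\sigma$, and choose $a=e^\delta>1$ so that $\sigma^2\mu^2=\sigma^2a^{2D}(a^2-1)=1$. This system is not $2$-stabilizable. As $D\to\infty$, we have $\delta\to0$ and $\delta D\to\infty$.

Let $M=\lceil1/(2\delta)\rceil$. Starting with no pending inputs, apply $u_k=-a^{D+k+1}x_0/M$ for $0\le k<M$, wait $D$ steps, and repeat. Each period multiplies the state by $a^{D+M}\sigma g/\sqrt M$, with a new standard Gaussian $g$. The expected logarithm of the modulus of this factor is
\[
\delta M-\tfrac12\ln\big(M(a^2-1)\big)+\E\ln|g|\ \longrightarrow\ \tfrac12+\E\ln|g|=-0.135\ldots
\]
So the almost sure exponent is $-(0.135\ldots+o(1))/D$. The order $1/(d+1)$ in Theorem \ref{thm:converse} cannot be improved. \ok
\end{example}

\section{Conclusion}

For multi-delay systems with independent control-dependent noises and a stabilizable noise-free part, we have characterized when the delay margin is finite and found it up to a bounded term for small noise. Under moment and density conditions on the noises, neither a nonlinear controller nor a change to almost sure or $p$th-moment stability moves the margin by more than a bounded number of steps. State-dependent noises and the best constant in Theorem \ref{thm:converse} are not treated here.

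\appendices

\section{Proof of Lemma \ref{lem:gain}}\label{app:gain}

{\em Sufficiency in a), and b).}
Modes on the unit circle are handled by a parametric Lyapunov equation, as in low gain design \cite{zld}. Let hats denote the blocks for all eigenvalues with $|\lambda|\ge1$. If there are none, take $u=0$. Otherwise define $\hat H$ and $\hat z_t$ as before. Then $(\hat A,\hat H)$ is controllable and \eqref{aux} holds with hats.

Let $\gamma>\mu$ and choose $W>0$ with $T(W)<\gamma^2W$. For $0<r<1$ put
\[
P_r=\Big(\sum_{k\ge1}r^{2k}\hat A^{-k}\hat HW^{-1}\hat H'(\hat A')^{-k}\Big)^{-1}.
\]
Since $\hat AP_r^{-1}\hat A'=r^2(P_r^{-1}+\hat HW^{-1}\hat H')$, completing the square gives
\begin{equation}
\min_u\big(|\hat Az+\hat Hu|^2_{P_r}+|u|_W^2\big)=r^2|z|^2_{P_r}.\label{ric}
\end{equation}
As $r\uparrow1$, $P_r$ decreases to some $P_1\ge0$. Fix $z$ and put $y=P_1z$. Fatou's lemma, applied to $|P_rz|^2_{P_r^{-1}}=z'P_rz$, gives
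\[
\sum_{k\ge1}|\hat H'(\hat A')^{-k}y|^2_{W^{-1}}\le y'z .
\]
By controllability $(\hat A')^{-k}y\to0$, so $y$ has no component in the unit-circle block. Let $y_u,z_u$ be the components in the first block, and $G=G(W^{-1})$. Then $y_u'Gy_u\le y_u'z_u$, and so
\[
z'P_1z=y_u'z_u\le2y_u'z_u-y_u'Gy_u\le z_u'G^{-1}z_u .
\]
Hence $\sum_i\hat C_i'P_r\hat C_i\le\gamma^2W$ for some $r<1$, which we fix.

Let $u=Kz$ be the minimizer in \eqref{ric}, and $A_K=\hat A+\hat HK$. Then $A_K$ is Schur stable and $\sum_{k\ge0}|KA_K^kz|_W^2\le|z|_{P_r}^2$. The feedback $u_t=K\hat z_t$ gives
\begin{equation}
u_t=KA_K^t\hat z_0+\sigma\sum_{s<t}\sum_i\omega_s^iKA_K^{t-1-s}\hat C_iu_{s-d_i}.\label{conv}
\end{equation}
The summands are martingale differences in the lexicographic order of $(s,i)$. By orthogonality, for every $t_1$,
\[
\sum_{t=0}^{t_1}\E|u_t|_W^2\le c+\sigma^2\gamma^2\sum_{t=0}^{t_1}\E|u_t|_W^2,
\]
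where $c$ accounts for $\xi_0$. If $\sigma\gamma<1$, the series converges.

For $p>2$ we use Burkholder's inequality \cite{burk}. It implies $\|\sum X_k\|_{L^p}\le(p-1)(\sum\|X_k\|_{L^p}^2)^{1/2}$ for martingale differences in a Euclidean space. Bounding induced norms by Frobenius norms gives
\[
\sum_{k,i}\|W^{1/2}KA_K^k\hat C_iW^{-1/2}\|^2\le m\gamma^2 .
\]
By \eqref{conv}, the finite quantity $\Sigma=(\sum_{t=0}^{t_1}\|W^{1/2}u_t\|_{L^p}^2)^{1/2}$ satisfies $\Sigma\le c+(p-1)\beta^{1/p}\sqrt m\,\sigma\gamma\,\Sigma$. Under the hypothesis of b), it is bounded in $t_1$ when $\gamma$ is close to $\mu$.

In both cases, $\hat z_t$ and the stable modes obey Schur stable recursions driven by terms with square-summable $L^p$ norms. Therefore $\sum_t\|\xi_t\|_{L^p}^2<\infty$.

{\em Part c).}
We use a regularized eigenvalue problem; compare \cite{jia}. For $\varepsilon>0$, the map $W\mapsto(T(W)+\varepsilon I)/\tr(T(W)+\varepsilon I)$ preserves the compact convex set
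\[
\{W:\ \tr W=1,\ W\ge\varepsilon I/\tr(T(I)+\varepsilon I)\}.
\]
Brouwer's theorem gives $T(W_\varepsilon)+\varepsilon I=\gamma_\varepsilon^2W_\varepsilon$, where $\mu^2\le\gamma^2_\varepsilon\le\tr(T(I)+\varepsilon I)$. Put $P_\varepsilon=G(W_\varepsilon^{-1})^{-1}\le G(I)^{-1}$. As in \eqref{ric},
\[
|Az+Hu|_{P_\varepsilon}^2+|u|^2_{W_\varepsilon}\ge|z|_{P_\varepsilon}^2 .
\]
Let $(P,W,\gamma)$ be a limit point as $\varepsilon\to0$. Then $\sigma^2\sum_iC_i'PC_i=\sigma^2\gamma^2W\ge W$. This gives \eqref{sub}, and $P\ne0$ because $\tr W=1$.

{\em Necessity in a).}
If $\sigma\mu\ge1$, take $P$ from c) and define
\begin{equation}
\Phi_t=|z_t|_P^2+\sigma^2\sum_i\sum_{s=1}^{d_i}|C_iu_{t-s}|_P^2 .\label{Phi}
\end{equation}
This is a nonzero positive semidefinite quadratic form in $\xi_t$. By \eqref{aux} and \eqref{sub}, $\E(\Phi_{t+1}|\mathcal F_{t-1})\ge\Phi_t$. So $\E|\xi_t|^2$ cannot tend to zero when $\Phi_0>0$. \ok

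\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

By the scaling \eqref{scaled} we may take $r=1$. Then $\sigma\mu\ge1$, and $\Phi_t$ is defined by \eqref{Phi}. We assume $\Phi_0>0$, which excludes a proper subspace. Since $\Phi_t\le c|\xi_t|^2$, it suffices to bound $\Phi_t$ from below.

Step 1: Divide time into windows $\{t_0,\dots,t_0+d\}$, where $t_0$ is a multiple of $d+1$. Put $a_{t,i}=\sigma P^{1/2}C_iu_{t-d_i}$. For $t$ in a window we have $t-d_i\le t_0$. Thus \emph{all the vectors $a_{t,i}$ of a window are known before any of its noises is drawn}.

Reveal the noises one at a time, in the lexicographic order of $(t,i)$. We call each such event a stage. Just before $\omega=\omega_t^i$ is revealed, define $a=a_{t,i}$, $v=|a|^2$ and
\[
y=P^{1/2}(Az_t+Hu_t)+\sum_{j<i}\omega_t^ja_{t,j},\qquad
Z=|y|^2+\sum_{\substack{(s,j)\ge(t,i)\\ s-d_j\le t}}|a_{s,j}|^2,\qquad
h=\sum_{\substack{(s,j)\ge(t,i)\\ s\le t_0+d}}|a_{s,j}|^2 .
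\]
These quantities are known at that moment. Here $h\ge v$ is the variance left in the window. Every term of $h$ occurs in $Z$, so $Y:=Z-h\ge|y|^2$. After the stage they become
\[
Z^+=Z+\Delta,\qquad h^+=h-v,\qquad Y^+=Z^+-h^+,\qquad\Delta=2\omega\,y'a+(\omega^2-1)v,
\]
and $Z^+\ge Y^+\ge|y+\omega a|^2$.

If $i<q$, the next value of $Z$ is $Z^+$. If $i=q$, then $Z^+=\Phi_{t+1}$. For $i=1$, \eqref{sub} gives $Z\ge\Phi_t$. Therefore the next value of $Z$ is always at least $Z^+$. Within a window the next value of $h$ is $h^+$, so the next value of $Y$ is at least $Y^+$.

Let $\E_*$ and ${\bf P}_*$ denote conditioning on the information before a stage, and put $J=\beta+3$. Then $\E_*\Delta=0$ and
\begin{equation}
\E_*\Delta^2\le\big(2|y|\sqrt v+\sqrt{\beta-1}\,v\big)^2\le Jv(Y+v)\le JvZ.\label{var}
\end{equation}
Hence both $X=Z^+$ and $X=Y^+$ have conditional variance at most $Jv\,\E_*X$. For a known $\zeta\ge0$ with $X+\zeta>0$, the Cauchy--Schwarz inequality gives $(\E_*X)^2\le\E_*[X/(X+\zeta)]\,\E_*[X(X+\zeta)]$. Consequently
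\begin{equation}
\E_*\frac X{X+\zeta}\ge\frac{\E_*X}{\E_*X+Jv+\zeta}.\label{cs}
\end{equation}

Step 2: Let $0<p<2$, and consider a window with $\Phi_{t_0}>0$. Apply \eqref{cs} with $X=Z^+$ and $\zeta=\Phi_{t_0}+Jh^+$. It shows that $Z/(Z+\Phi_{t_0}+Jh)$ is a submartingale during the window. Its initial value is at least $1/(J+2)$. Its final value is
\[
\frac{\Phi_{t_0+d+1}}{\Phi_{t_0+d+1}+\Phi_{t_0}}\le\Big(\frac{\Phi_{t_0+d+1}}{\Phi_{t_0}}\Big)^{p/2}.
\]
Hence $\E\,\Phi_{k(d+1)}^{p/2}\ge(\beta+5)^{-k}\Phi_0^{p/2}$ for all $k$, which proves the second assertion.

Step 3: Let $p=0$. The noises have densities, so $Z$ and $Z^+$ are almost surely positive at every stage. Put $\varepsilon=v/Z\in[0,1]$ and
\[
g=\frac Y{Y+(J+1)h},\qquad g^+=\frac{Y^+}{Y^++(J+1)h^+}.
\]
By \eqref{cs} with $X=Y^+$ and $\zeta=(J+1)h^+$,
\[
\E_*g^+\ge\frac{Y+v}{Y+(J+1)h}\ge g+\frac\varepsilon{J+1}.
\]
Both $g$ and $g^+$ lie in $[0,1]$, and within a window the next value of $g$ is at least $g^+$. So the sum of $g^+-g$ over any window, or any initial part of it, is at most one.

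Averages of martingale differences with uniformly bounded variances tend to zero almost surely. Apply this to $g^+-\E_*g^+$, and write $\sum^t$ for the sum over the $qt$ stages before time $t$. We obtain
\begin{equation}
\limsup_{t\to\infty}\frac1t\sum\nolimits^t\varepsilon\le\frac{J+1}{d+1}\quad\text{almost surely}.\label{occ}
\end{equation}

Step 4: We bound the loss in $\ln Z$ at one stage. Put $R=Z^+/Z$. By \eqref{var}, $\E_*R=1$ and $\E_*(R-1)^2\le J\varepsilon$. If $\varepsilon=0$ then $R=1$, so let $\varepsilon>0$.

We have $R\ge1-2|\omega|\sqrt\varepsilon-\varepsilon$. For $\varepsilon\le1/4$, the event $R\le1/2$ therefore forces $|\omega|\ge1/(8\sqrt\varepsilon)$. Hence ${\bf P}_*(R\le1/2)\le8^4\beta\varepsilon^2$, and this bound is trivial for $\varepsilon>1/4$.

Moreover, $R\ge|y+\omega a|^2/Z\ge\varepsilon(\omega+y'a/v)^2$, so ${\bf P}_*(R\le\delta)\le2b\sqrt{\delta/\varepsilon}$. Combining the two bounds, for $\delta\le1/2$,
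\[
{\bf P}_*(R\le\delta)\le(8^4\beta\varepsilon^2)^{3/5}\big(2b\sqrt{\delta/\varepsilon}\big)^{2/5}=(8^4\beta)^{3/5}(2b)^{2/5}\,\varepsilon\,\delta^{1/5}.
\]
Integration gives $\E_*\big(|\ln R|^k1_{R\le1/2}\big)\le J_1\varepsilon$ for $k=1,2$, where $J_1$ depends only on $\beta$ and $b$.

For $R\ge1/2$ we have $\ln R\ge(R-1)-(R-1)^2$ and $|\ln R|\le2|R-1|$. For $R<1/2$ the expression $(R-1)-(R-1)^2$ is negative. It follows that
\[
\E_*\ln R\ge-(J+J_1)\varepsilon,\qquad\E_*(\ln R)^2\le4J+J_1 .
\]
By Step 1, $\ln\Phi_t\ge\ln\Phi_0+\sum^t\ln R$. The strong law for $\ln R-\E_*\ln R$, together with \eqref{occ}, yields
\[
\liminf_{t\to\infty}\frac1t\ln\Phi_t\ge-\frac{(J+J_1)(J+1)}{d+1}\quad\text{almost surely}.
\]
This is the first assertion, with $\kappa=(J+J_1)(J+1)/2$. \ok

\section{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}

Put $\chi=(1+|\bD|)^{\nu-1}$. Each $\pi_\lambda$ is a polynomial in $A$, and
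\begin{equation}
\|\pi_\lambda A^{\pm D_\ell}\|\le c\,\chi\,|\lambda|^{\pm D_\ell}.\label{jordan}
\end{equation}

{\em Upper bound.}
Fix one scheme for each of the finitely many labelled graphs, so that the constants below are uniform. Take one that attains $\Gamma(\bD)$, and let $\gamma>\Gamma(\bD)$. Divide its weights by $\gamma$, and let $w_j\ge1$ be the largest product along a path from $j$, the empty path included. Then
\begin{equation}
|\lambda|^{D_{\ell_k}}w_k\le\gamma w_j\quad\text{for }k\in S(j,\lambda).\label{pot}
\end{equation}
Set $V=W^{-1}=\sum_jw_j^{-2}e_je_j'$ and $P=G(V)^{-1}$. Since $G(V)\ge w_k^{-2}(A^{-1}He_k)(A^{-1}He_k)'$, we have $|A^{-1}He_k|_P\le w_k$. Lemma \ref{lem:compare}a) says that $\|P^{1/2}FP^{-1/2}\|\le c_A\|F\|$, that is, $|Fx|_P\le c_A\|F\|\,|x|_P$.

By \eqref{scheme} there are polynomials $F_k$ in $A$, depending on $i,j,\lambda$ but not on $\bD$, with
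\[
\pi_\lambda C_ie_j=\sum_{k\in S(j,\lambda)}F_k\pi_\lambda Le_k=\sum_{k\in S(j,\lambda)}F_k\pi_\lambda A^{D_{\ell_k}+1}\,(A^{-1}He_k).
\]
Using \eqref{jordan} and \eqref{pot}, and summing over $\lambda$, we get $|C_ie_j|_P\le c\chi\gamma w_j$. Hence
\[
\tr(W^{-1}T(W))=\sum_{i,j}w_j^{-2}|C_ie_j|_P^2\le(c\chi\gamma)^2 .
\]
As $T(W)\le\tr(W^{-1}T(W))\,W$, it follows that $\mu\le c\chi\gamma$. Let $\gamma\downarrow\Gamma(\bD)$.

{\em Lower bound.}
Suppose it fails. By Lemma \ref{lem:compare}b) there are sequences of delay vectors $\bD$, numbers $\gamma>0$ and block diagonal matrices $V>0$ such that $T(V^{-1})\le\gamma^2V^{-1}$ and
\begin{equation}
\Gamma(\bD)/(\chi\gamma)\to\infty.\label{contra}
\end{equation}
We suppress the index of these sequences.

Step 1: From $C_i'G(V)^{-1}C_i\le\gamma^2V^{-1}$ we obtain
\[
C_iVC_i'\le\gamma^2G(V)=\gamma^2\sum_\ell A^{-D_\ell}\,\mathcal G(L\Pi_\ell V\Pi_\ell L')\,(A')^{-D_\ell}.
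\]
Each $A^{-k}$ is a combination of $I,A,\dots,A^{n_u-1}$ with coefficients bounded by $c\|A^{-k}\|$. Therefore $|y|_{\mathcal G(S)}\le c\max_{0\le a<n_u}|yA^a|_S$, uniformly in $S\ge0$. Now apply Lemma \ref{lem:compare}a) with $F=\pi_\lambda A^{-D_\ell}$, and use \eqref{jordan}. For every complex row $y$ with $y=y\pi_\lambda$, this gives
\begin{equation}
|yC_i|_V\le c\chi\gamma\max_{\ell,\ 0\le a<n_u}|\lambda|^{-D_\ell}\,|yA^aL\Pi_\ell|_V .\label{dual}
\end{equation}

Step 2: We extract a fixed basis from the sequence $V$. Fix a free ultrafilter on the indices. For nonnegative sequences, write $\phi\preceq\psi$ if, for some constant $c$, the inequality $\phi\le c\psi$ holds on a set in the ultrafilter. This is a total preorder.

For a fixed real row $f$, the fixed real rows $\tilde f$ with $|\tilde f|_V\preceq|f|_V$ form a subspace. These subspaces are totally ordered by inclusion, so they form a finite chain. They are invariant under each $\Pi_\ell$, because $V$ is block diagonal. Choose a basis of rows $f_1,\dots,f_m$, each supported on one link, such that every subspace of the chain is spanned by some of them. Let $e_1,\dots,e_m$ be the dual basis, and $\phi_j=|f_j|_V>0$. Each $e_j$ lies in one link.

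For every fixed row $f=\sum_j(fe_j)f_j$ we claim that
\begin{equation}
|f|_V\preceq\max\{\phi_j:\ fe_j\ne0\}\preceq|f|_V,\label{flag}
\end{equation}
where an empty maximum is zero. The first relation is the triangle inequality. For real $f$, the subspace associated with $f$ contains $f$ and is spanned by basis rows. It therefore contains each $f_j$ with $fe_j\ne0$, which is the second relation. The complex case follows from $|f|_V^2=|\operatorname{Re}f|_V^2+|\operatorname{Im}f|_V^2$.

Step 3: Define
\[
S(j,\lambda)=\{k:\ |\lambda|^{D_{\ell_k}}\phi_j\preceq\chi\gamma\,\phi_k\}.
\]
Suppose that \eqref{scheme} fails for some $i,j,\lambda$. Then some fixed row $y$ annihilates $\reach{Le_k}$ for all $k\in S(j,\lambda)$, while $y\pi_\lambda C_ie_j\ne0$. These subspaces are invariant under $\pi_\lambda$, so we may replace $y$ by $y\pi_\lambda$. Combining \eqref{dual} and \eqref{flag} gives
\[
\phi_j\preceq|yC_i|_V\preceq\chi\gamma\max_{k\notin S(j,\lambda)}|\lambda|^{-D_{\ell_k}}\phi_k .
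\]
The maximum is over a nonempty set, since $\phi_j>0$. A single $k$ attains it on a set in the ultrafilter. That $k$ belongs to $S(j,\lambda)$ by definition, a contradiction. So we have constructed a scheme.

Every arc $j\to k$ of this scheme has weight $\preceq\chi\gamma\,\phi_k/\phi_j$. The ratios $\phi_k/\phi_j$ cancel around a cycle, and there are finitely many simple cycles. Hence $\Gamma(\bD)\preceq\chi\gamma$, which contradicts \eqref{contra}. \ok

\end{document}
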